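Claude

*Autonomous unpublished manuscript*

MSC 62C10, 62C20, 62L05

# EXACT WORST-CASE RISKS IN A ONE-ARMED BANDIT PROBLEM WITHOUT THE GAUSSIAN ASSUMPTION

We study the one-armed bandit problem with horizon $N$ when only second moments of the incomes are restricted. If the noise is a martingale difference sequence with mean square at most $D$, the largest Bayesian risk is asymptotically equal to $\sqrt{DN\ln N/(8\ln 3)}$, and it is attained by batch processing. If the incomes are independent and identically distributed with unknown variance $D\in[\underline D,\overline D]$, the best guaranteed multiple of $\sqrt{DN}$ is asymptotically $(\overline D/\underline D)^{1/4}/(2\sqrt e)$ as the ratio grows. This follows from a trade-off with sharp constants, which one index strategy attains for any number of actions and for a range of moment orders at once. Finally, the Gaussian distribution is not least favourable even when the variance is known.

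*Keywords: one-armed bandit; batch processing; Bayesian and minimax risks; unknown variance; heavy tails.*

## Introduction

This article starts from the work of Kolnogorov [1], whose conclusions we first recall. Data can be processed by two methods, and the efficiency of the first is known. Since processing is done in large batches, the incomes are modelled as Gaussian, with a prior on their mean and variance. In the limit the Bayesian risk has order $\sqrt N$ and is described by a differential equation that contains the variance as a constant. Thus the variance can be learned at no cost. We ask what the risk really is if one keeps the second-moment assumptions behind the Gaussian model and drops the Gaussian law.

Formally, the first action has zero expected income and gives no information. The $n$th application of the second action yields $\xi_n=m+\eta_n$. A *model* $P$ is a joint distribution of $(m,\xi_1,\dots,\xi_N)$, so it includes the prior. Fix $C,D>0$ and let $\mathcal P_N(D)$ be the set of models with

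$$|m|\le C,\qquad \mathbf E(\eta_n\mid m,\xi_1,\dots,\xi_{n-1})=0,\qquad \mathbf E\eta_n^2\le D. \tag{1}$$

This set contains every model of [1] whose prior mean of the variance is at most $D$.

For any strategy $\sigma$, the number $\tau\le N$ of applications of the second action is a randomized stopping time. With $m^\pm=\max(\pm m,0)$, the regret and the Bayesian risk are

$$L_N(\sigma,P)=\mathbf E\big(m^+(N-\tau)+m^-\tau\big),\qquad R_N^B(P)=\inf_\sigma L_N(\sigma,P).$$

Our first result is

$$\sup_{P\in\mathcal P_N(D)}R_N^B(P)\sim\sqrt{\frac{DN\ln N}{8\ln3}}. \tag{2}$$

So the worst case has a different order from the Gaussian one, and its constant is explicit. For independent identically distributed (i.i.d.) incomes the order $\sqrt N$ returns. An unknown variance then has a price, and our second result finds it with the sharp constant. Our third result shows that the Gaussian constant is too small even for a known variance. The unfavourable models depend on $N$, so none of this contradicts [1].

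The Gaussian limit goes back to Chernoff and Ray [2]. Its minimax risk is known numerically to be about $0.37\sqrt{DN}$ [3, 4], and Adusumilli [4] extended the limit to smooth local perturbations of a fixed distribution. Bounds in terms of the total variance are known, up to logarithms, for bounded noise [5] or under fourth-moment conditions [6]. We know of no earlier determination of the risk under (1) alone.

For i.i.d. incomes with a known bound on a moment of order $p\in(1,2]$, the order of the minimax risk was found in [7, 8]. Hadiji and Stoltz [9] showed that an unknown range of incomes is costly. Genalti et al. [10] proved lower bounds for unknown moments, including the order $(\overline D/\underline D)^{1/4}$ for $p=2$. Huang, Dai and Huang [11] obtained the order of one point of our trade-off, under a sign condition on truncated losses. The best performance without such conditions was asked for in [12]. These works do not give sharp constants. Our lower bounds share with [7, 9, 10] the device of hiding the mean in a rare large income.

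Section 1 proves (2). Section 2 treats i.i.d. incomes with unknown variance, and section 3 treats a known variance.

## 1. The Largest Bayesian Risk. Strategy and Unfavourable Model

Put
$$z=\sqrt{\frac{DN\ln N}{8\ln3}},\qquad \varphi(x)=\frac{2(1-x)^+}{\sqrt x}\quad(x>0).$$
Fix $\varepsilon\in(0,1)$ and a small $h\in(0,1/4)$, to be chosen in lemma 2. Batches end at the times
$$n_0=\lceil\sqrt N\rceil,\qquad n_i=\lceil(1+h)n_{i-1}\rceil.$$
Let $M_i=n_i-n_{i-1}$ and $h_i=M_i/n_i$, and let $K$ be the last index with $n_K\le N$. We take $N$ so large that $h/2\le h_i\le2h$ and $Cn_0/z<h$.

Let $Y_i$ be the total income of batch $i\ge1$, and put
$$W_i=Y_i-mM_i,\qquad x_i=-\frac{Y_i}{h_iz}.$$
By (1), $\mathbf EW_i^2\le DM_i$. Start from $y_0=F_0=0$. If $x_i\le0$, set $\tilde y_i=y_i=0$. Otherwise set

$$\tilde y_i=y_{i-1}+2h_i\sqrt{x_i},\qquad y_i=\min(\tilde y_i,\varphi(x_i)). \tag{3}$$

In both cases let $F_i=F_{i-1}+\tilde y_i^2-y_i^2$.

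The strategy draws an independent $\zeta$, uniform on $(0,(1-\varepsilon)8\ln3)$. It abandons the second action at the first $n_i\le N$ with $F_i\ge\zeta$. If there is no such time, then $\tau=N$.

The first lemma iterates the completion of the square that proves Cantelli's inequality.

**Lemma 1.** *For every $P\in\mathcal P_N(D)$,*
$$N\,\mathbf E\big(m^+\mathbf 1_{\tau<N}\big)\le\frac{N}{(1-\varepsilon)8\ln3}\sum_{i=1}^K\frac{\mathbf E(W_i^2\mathbf 1_{m>0})}{zn_i}\le\frac z{2(1-\varepsilon)}.$$

*Proof.* If $m>0$ and $x_i>0$, then
$$-W_i=h_i(x_iz+mn_i)\ge2h_i\sqrt{x_izmn_i}.$$
Hence, for $m>0$ and either sign of $x_i$,
$$m(y_i^2+F_i-F_{i-1})=m\tilde y_i^2\le\Big(\sqrt m\,y_{i-1}-\frac{W_i}{\sqrt{zn_i}}\Big)^2.$$
Multiply by $\mathbf 1_{m>0}$ and take expectations. The cross term vanishes by (1). Summation over $i$ gives
$$\mathbf E(m^+F_K)\le\sum_{i=1}^K\frac{\mathbf E(W_i^2\mathbf 1_{m>0})}{zn_i}.$$
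Given $m$ and all incomes, the probability of $\tau<N$ is at most $F_K/((1-\varepsilon)8\ln3)$. This proves the first inequality. The second follows from $\sum_iM_i/n_i\le\ln(N/n_0)\le\frac12\ln N$. □

**Lemma 2.** *For every $\varepsilon$ there is $h$ with the following property. Let $0<g\le C$ and $s_i=gn_i/z$. Suppose that an infinite sequence $(x_i)$ satisfies $|x_i/s_i-1|\le h$ whenever $s_i\ge h$. Then the first index $\nu$ with $F_\nu\ge\zeta$ satisfies $\mathbf E_\zeta s_\nu\le1/2+\varepsilon$.*

*Proof.* Let $i_0$ be the last index with $s_{i_0}<h$. Both $y_i$ and $\tilde y_i^2-y_i^2$ are nondecreasing in $y_{i-1}$. We may therefore assume $y_{i_0}=F_{i_0}=0$, since this can only delay stopping.

Put $A_i=\sum_{i_0<l\le i}2h_l\sqrt{x_l}$. Solving (3) gives
$$y_i=\min\Big\{A_i,\ \min_{i_0<l\le i}\big(\varphi(x_l)+A_i-A_l\big)\Big\}.$$
All estimates below are as $h\to0$, uniformly over the admissible sequences and the indices $i>i_0$ with $s_i\le2$.

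Since $h_l=(s_l-s_{l-1})/s_l$, we have
$$A_l-A_{l-1}=4(1+O(h))(\sqrt{s_l}-\sqrt{s_{l-1}}).$$
Thus $A_i=4\sqrt{s_i}+o(1)<6$. The function $\min(\varphi,6)$ is nonincreasing and uniformly continuous, so
$$y_i=y(s_i)+o(1),\qquad y(s)=\min(4\sqrt s,\varphi(s)).$$
The two branches of $y$ meet at $s=1/3$. Passing to a Riemann integral in $F_i=\sum_{i_0<l\le i}(\tilde y_l^2-y_{l-1}^2)-y_i^2$, we get
$$F_i=F(s_i)+o(1),\qquad F(s)=\int_0^s\frac{4y(t)}{\sqrt t}\,dt-y(s)^2.$$
Here $F'(s)=4(s^{-2}+2s^{-1}-3)\ge0$ on $(1/3,1)$, and $F'=0$ elsewhere. Therefore
$$F(1)=8\ln3,\qquad\int_0^1sF'(s)\,ds=4\ln3.$$
So $F/(8\ln3)$ is a distribution function with mean $1/2$.

Since $\zeta<(1-\varepsilon)F(1)$, for small $h$ we surely have $s_\nu\le2$. For $s\le2$,
$$\mathbf P_\zeta(s_\nu>s)\le1-\frac{F(s)}{8\ln3}+o(1).$$
Integration over $[0,2]$ completes the proof. □

**Lemma 3.** *With this $h$, every $P\in\mathcal P_N(D)$ satisfies*
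$$\mathbf E(m^-\tau)\le(1/2+\varepsilon)z\,\mathbf P(m<0)+160h^{-8}DN/z.$$

*Proof.* Fix $m=-g<0$ and all incomes, and put $s_i=gn_i/z$. Append fictitious batches with $W_i=0$ for $i>K$. The stopping time of the extended sequence is at least $\tau$.

Note that $|x_i/s_i-1|=|W_i|/(gM_i)$. Call batch $i$ *bad* if $s_i\ge h$ and $|W_i|>hgM_i$. If no batch is bad, lemma 2 gives $\mathbf E_\zeta(g\tau)\le(1/2+\varepsilon)z$.

Otherwise let $i$ be the last bad batch. A later batch $l$ with $s_l\ge20h^{-2}$ has $x_l\ge10h^{-2}$. It therefore has $y_l=0$ and $\tilde y_l^2\ge10>8\ln3$, which forces stopping. The first such batch has
$$s_l\le\max(2s_i,40h^{-2})\le40h^{-3}s_i.$$
Since batch $i$ is bad, $W_i^2>h^2h_i^2(gn_i)^2\ge h^5z\,gn_i/4$. Consequently
$$g\tau\le40h^{-3}gn_i\le160h^{-8}z^{-1}\sum_{l=1}^KW_l^2.$$
It remains to take expectations. □

**Lemma 4.** *For every $\delta\in(0,1)$ and all large $N$ there is $P\in\mathcal P_N(D)$ with $R_N^B(P)\ge(1-\delta)^3z$.*

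*Proof.* Define
$$\alpha(s)=\frac2{3\sqrt{3s}}\quad(0<s\le1/3),\qquad\alpha(s)=(1-s)^+\quad(s\ge1/3).$$
The first branch is convex and tangent to $1-s$ at $1/3$, so $\alpha(s)\ge(1-s)^+$ everywhere. Let $v=\alpha^2/|\alpha'|$ on $(0,1)$ and $v=0$ on $[1,\infty)$. Then $(1/\alpha)'=1/v$ on $(0,1)$, and

$$\int_0^\infty\frac{v(s)}s\,ds=\int_0^{1/3}\frac{4\,ds}{3\sqrt{3s}}+\int_{1/3}^1\frac{(1-s)^2}s\,ds=\frac89+\Big(\ln3-\frac89\Big)=\ln3. \tag{4}$$

Put $z'=(1-\delta)z$. Let $\pi(dg)=dg/(\Lambda g)$ be the log-uniform distribution on $[z'/(\delta^2N),C]$, where $\Lambda\sim\frac12\ln N$. For $n\ge0$ define
$$a_n=a_n(g)=\frac{z'}{gN}\cdot\frac1{\delta+1/\alpha(gn/z')},$$
with $1/\alpha(0)=0$, and with $a_n=0$ when $gn\ge z'$. Note that $a_0\le\delta$.

The model is a mixture of two kinds of bandits.

* With weight $\pi(dg)$, we have $m=-g$ and all incomes equal $-g$.
* With weight $a_0(g)\pi(dg)$, we have $m=g$. If all earlier incomes were $-g$, put $q_n=1-a_n/a_{n-1}$. Then $\xi_n=-g+2g/q_n$ with probability $q_n$, and $\xi_n=-g$ otherwise. After the first income different from $-g$, all incomes equal $g$.

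The total weight lies in $[1,1+\delta]$, and $P$ is obtained by normalization. Each income has conditional mean $m$.

We now check the variance. For a given $g$, the contribution to $\mathbf E\eta_n^2$ before normalization is zero if $a_n=0$. Otherwise it equals
$$4g^2a_{n-1}\frac{1-q_n}{q_n}=\frac{4g^2}{1/a_n-1/a_{n-1}}=\frac{4z'^2}N\Big(\int_{n-1}^n\frac{dt}{v(gt/z')}\Big)^{-1}\le\frac{4z'^2}N\int_{n-1}^nv(gt/z')\,dt,$$
by Jensen's inequality. Integrating over $\pi$ and using (4), we obtain for every $n$
$$\mathbf E\eta_n^2\le\frac{4z'^2\ln3}{N\Lambda}=\big((1-\delta)^2+o(1)\big)D.$$
Thus $P\in\mathcal P_N(D)$ for large $N$.

Fix a strategy and its randomization. Let $n$ be its stopping time on the constant sequence $-g$, and put $s=gn/z'$. The two bandits with this $g$ contribute at least $gn+g(N-n)a_n$ to the loss. If $s\ge1$, this is at least $z'$. If $s<1$, then $n\le\delta^2N$, and the contribution is at least
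$$z'\Big(s+(1-\delta^2)\frac{1-s}{1+\delta}\Big)\ge(1-\delta)z'.$$
Integration and normalization give $R_N^B(P)\ge(1-\delta)z'/(1+\delta)\ge(1-\delta)^3z$. □

**Theorem 1.** *For fixed $C,D>0$ and $N\to\infty$,*
$$\sup_{P\in\mathcal P_N(D)}R_N^B(P)\ \sim\ \inf_\sigma\sup_{P\in\mathcal P_N(D)}L_N(\sigma,P)\ \sim\ \sqrt{\frac{DN\ln N}{8\ln3}}.$$
*This value is attained within any fixed factor greater than one by a strategy that uses $O(\ln N)$ batches and observes only their totals.*

*Proof.* The first quantity does not exceed the second. Since $DN/z=o(z)$, lemmas 1 and 3 bound the second by
$$\Big(\frac1{2(1-\varepsilon)}+\frac12+\varepsilon+o(1)\Big)z.$$
Lemma 4 bounds the first from below. Let $\varepsilon$ and $\delta$ tend to zero. □

**Corollary 1.** *Suppose that both actions are unknown. Given the means $m_1,m_2\in[-C,C]$, let their noises be independent martingale difference sequences, and let all unconditional mean squares be at most $D$. Then the largest Bayesian risk is asymptotically equal to $\sqrt{DN\ln N/(4\ln3)}$.*

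*Proof.* For the lower bound, a fair coin selects one action, which follows the model of lemma 4 with $2D$ in place of $D$. The other action pays zero. Revealing the coin reduces the problem to the one-armed case.

For the upper bound, apply the actions in pairs. The differences of incomes satisfy (1) with $2C$, $2D$ and $m=m_2-m_1$. Run rule (3) on the differences and on their negatives. When one rule stops, abandon the corresponding action. Apart from at most one unpaired step, the loss is at most $|m|$ times the stopping time of the correct rule, plus $|m|N$ if the wrong rule stops. In lemmas 1 and 3 the two rules involve the disjoint events $m>0$ and $m<0$. Their bounds therefore add up to the bound of theorem 1 with $2D$. □

**Remark.** One may build the model of lemma 4 with variance bound $(1-\delta)D$ and add independent Gaussian noise of variance $\delta D$. The added noise cannot decrease the Bayesian risk. Hence (2) is approached by models in which the bandit is exactly Gaussian with prior probability at least $1-\delta$.

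## 2. Independent Incomes. The Price of Unknown Variance

Now there are $J\ge2$ actions with mutually independent i.i.d. incomes and means $|m_j|\le C$. The one-armed problem is the case $J=2$ in which the first action is known to pay zero. All statements of this section hold in that case too.

Let $\Delta_j=\max_lm_l-m_j$, and let $T_j$ count the applications of action $j$. The regret is $L_N=\sum_j\Delta_j\mathbf ET_j$. For $1<p\le2$, let $\mathcal H(p,u)$ be the class of bandits whose absolute central moments of order $p$ are at most $u$. Put
$$c_p=\frac{(p-1)^{2(p-1)}}{e^{p-1}p^p}.$$
Then $1/25\le c_p\le1$ and $c_2=1/(4e)$.

We use the statistics of [1]. Let $X_{j,n}$ be the total of the first $n$ incomes of action $j$, and let $S_{j,n}$ be the sum of their squared deviations from their average. Given $\ell>0$ and an integer $k\ge1$, put

$$U_{j,n}=\frac{X_{j,n}+\ell+k\sqrt{S_{j,n}}}n\quad(n\ge k^2),\qquad U_{j,n}=+\infty\quad(n<k^2). \tag{5}$$

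The strategy applies the action with the largest current index, breaking ties in a fixed order. The index has the empirical Bernstein form of [13], with constant coefficients.

We need a maximal inequality with a sharp constant. Its proof uses a supermartingale of the kind introduced by Catoni [14], with the smallest coefficient that keeps it nonnegative.

**Lemma 5.** *For $\varepsilon\in(0,1)$ and $p_0\in(1,2]$ there is $\delta>0$ with the following property. Let $\eta_i$ be centred and i.i.d., with $\mathbf E|\eta_i|^p\le u$ and $p\in[p_0,2]$. Put $Z_n=-\sum_{i\le n}\eta_i$ and $Q_n=\sum_{i\le n}\eta_i^2$. Then for all $a,\ell>0$,*
$$\mathbf P\big(\exists n:\ Z_n\ge\ell+an,\ Q_n\le\delta^2Z_n^2\big)\le(1+\varepsilon)\frac{c_pu}{a\ell^{p-1}}.$$

*Proof.* By scaling, let $\ell=1$, and put $\theta=u/a$. The von Bahr–Esseen inequality [15] states that $\mathbf E|Z_n|^p\le2nu$. Together with Doob's inequality it gives

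$$\mathbf P\Big(\max_{n\le t}|Z_n|\ge w\Big)\le2tuw^{-p}. \tag{6}$$

Let $R\ge1$. Suppose that the event occurs with $Z_n\in[w,2w)$, where $w=2^iR$, $i\ge0$. Then $n\le2w/a$, so by (6) this has probability at most $4\theta w^{1-p}$. Choose $R=R(\varepsilon,p_0)$ so that the sum over $i$ is at most $\varepsilon c_p\theta/2$.

Let $B$ be the remaining event, in which $Z_n<R$. Then $n\le R/a$ and $Q_n\le\delta^2R^2$. We require $\delta R\le1/3$. On $B$ the walk first reaches the level $1/3$ at a point below $2/3$, and then gains another $1/3$. By the strong Markov property and (6),
$$\mathbf P(B)\le(18R\theta)^2.$$
This is at most $c_p\theta$ if $\theta\le\theta_0=(90R)^{-2}$.

Now let $\theta>\theta_0$. Put $\gamma=(p-1)^{p-1}/p^p\ge1/6$ and $H(x)=1-x+\gamma|x|^p$. The minimum of $H$ is zero, attained at $x=p/(p-1)$. Also $\ln H(x)\ge-x-x^2$ for $|x|\le1/2$.

Define $\lambda$ by $\gamma\lambda^{p-1}\theta=1$. Then $\lambda\le\lambda_0$ for some $\lambda_0=\lambda_0(\varepsilon,p_0)$, and $\mathbf EH(\lambda\eta_i)\le1+\lambda a$. Hence
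$$e^{-\lambda an}\prod_{i\le n}H(\lambda\eta_i)$$
is a nonnegative supermartingale starting from one. If $\lambda_0\delta R\le1/2$, then on $B$ it reaches at least $\exp(\lambda-(\lambda_0\delta R)^2)$. For small $\delta$, Ville's inequality gives $\mathbf P(B)\le(1+\varepsilon/2)e^{-\lambda}$. Finally,
$$e^{-\lambda}=\gamma\theta\lambda^{p-1}e^{-\lambda}\le\gamma\theta\Big(\frac{p-1}e\Big)^{p-1}=c_p\theta.\qquad\square$$

**Theorem 2.** *Put*
$$b=(J-1)\ell,\qquad A=c_puN\ell^{1-p},\qquad\rho=u^{1/p}J^{1-1/p}N^{1/p}.$$

*(a) For $\varepsilon\in(0,1/2)$ and $p_0\in(1,2]$ there are $k$ and $C_1$, depending only on $\varepsilon$ and $p_0$, such that strategy (5) satisfies*
$$L_N\le(1+\varepsilon)\max(b,A)+C_1\Big(\rho+\sum_j\Delta_j\Big) \tag{7}$$
*for all $J,N,\ell$, all $p\in[p_0,2]$, all $u>0$ and all bandits in $\mathcal H(p,u)$.*

*(b) Let $\ell\ge\ell_0(\varepsilon,p,u,C)$. If a strategy has regret at most $b$ on every bandit with constant incomes, then on some bandit in $\mathcal H(p,u)$ it has*
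$$L_N\ge(1-\varepsilon)A-\frac\ell{p-1}. \tag{8}$$

*Proof of (a).* Take $\delta$ from lemma 5 and $k$ with $2/k^2\le\delta^2$. Fix a best action, denoted by $*$, and let $Z_n,Q_n$ refer to its noise. If $U_{*,n}\le m_*-a$, then $n\ge k^2$ and $Z_n\ge\ell+an+k\sqrt{S_{*,n}}$. It follows that
$$Q_n=S_{*,n}+Z_n^2/n\le2Z_n^2/k^2.$$
Lemma 5 therefore gives

$$a\,\mathbf P(\exists n:\ U_{*,n}\le m_*-a)\le(1+\varepsilon)A/N. \tag{9}$$

Let $\beta\in\{\varepsilon,1-\varepsilon\}$. For $\Delta_j>0$, let $\nu_j$ be the first $n$ with $U_{j,n}\le m_j+\beta\Delta_j$. If $T_j>\nu_j$, then the event in (9) occurs with $a=(1-\beta)\Delta_j$. Call this event $B_j$.

Run the same strategy for $N$ steps on the same income sequences with action $*$ removed, and let $T_j'$ be the resulting counts. The other actions are chosen in the same order in both runs, so $T_j\le T_j'$. Hence
$$T_j\le\nu_j+T_j'\mathbf 1_{B_j}.$$
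The counts $T_j'$ sum to $N$ and are independent of the incomes of action $*$. By (9),

$$\sum_j\Delta_j\mathbf E(T_j'\mathbf 1_{B_j})\le\frac{1+\varepsilon}{1-\beta}A. \tag{10}$$

To bound $\nu_j$, let $\eta_i$ be the noise of action $j$, and put $t=\beta\Delta_j$ and $s=\rho/J$. Since $p\le2$ and $x\le s+s^{1-p}x^p$ for $x\ge0$,
$$k\sqrt{S_{j,n}}\le k\Big(\sum_{i\le n}|\eta_i|^p\Big)^{1/p}\le s+k^2s^{1-p}\sum_{i\le n}|\eta_i|^p.$$
Thus $\nu_j$ is at most the first $n\ge k^2$ at which the random walk
$$G_n=\sum_{i\le n}\big(t-\eta_i-k^2s^{1-p}|\eta_i|^p\big)$$
is at least $\ell+s$. Its steps are at most $t+s$, so up to and including that time $G_n\le\ell+s+k^2(t+s)$. Its mean step is at least $t-k^2\rho/N$. If $t\ge k^2\rho/(\varepsilon N)$, Wald's identity yields
$$(1-\varepsilon)\,t\,\mathbf E\nu_j\le\ell+2k^2s+k^2t.$$
The actions with smaller $t$ contribute at most $k^2\rho/(\varepsilon\beta)$ to the regret in total. Together with (10), this gives
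$$L_N\le\frac b{(1-\varepsilon)\beta}+\frac{(1+\varepsilon)A}{1-\beta}+C_2\Big(\rho+\sum_j\Delta_j\Big),\qquad C_2=C_2(\varepsilon,p_0).$$

Take $\beta=1-\varepsilon$ if $b\ge A$, and $\beta=\varepsilon$ otherwise. The term containing the smaller of $b$ and $A$ is absorbed in the remainder, because $\min(b,A)\le b^{1-1/p}A^{1/p}\le\rho$. Decreasing $\varepsilon$ gives (7).

*Proof of (b).* Put
$$m=(1-\varepsilon/2)e^{p-1}c_pu\ell^{1-p},\qquad g=(p-1)m,\qquad q=(p-1)g/\ell.$$
All three tend to zero as $\ell\to\infty$. Let action 1 always pay zero and all others pay $-g$. By assumption, some $j\ge2$ has $\mathbf ET_j\le\ell/g$.

Now change action $j$ so that it pays $-g+pm/q$ with probability $q$, and $-g$ otherwise. Its mean is $m$. Its absolute central moment of order $p$ is at most
$$(pm)^p(q^{1-p}+1)=(1-\varepsilon/2)u+o(1),$$
so the new bandit lies in $\mathcal H(p,u)$ for large $\ell$.

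Given the randomization of the strategy, the new run coincides with the old one with probability $(1-q)^{T_j}$, where $T_j$ refers to the old run. The function $(N-t)^+(1-q)^t$ is convex and nonincreasing in $t$. By Jensen's inequality,
$$L_N\ge m\,\mathbf E\big((N-T_j)(1-q)^{T_j}\big)\ge mN(1-q)^{\ell/g}-\frac\ell{p-1}.$$
Since $(1-q)^{\ell/g}\to e^{1-p}$, (8) follows. □

**Remark.** The quantity $\rho$ is the order of the minimax risk for known $p$ and $u$ [7, 8]. Take any strategy, and let $b$ be its largest regret on constant incomes. For large $\ell$, its risk on $\mathcal H(p,u)$ is at least $(1-\varepsilon)\max(b,A)-\rho/(p-1)$, by (8). So the single strategy (5), which knows neither $p$ nor $u$, matches it on all these classes up to a factor arbitrarily close to one and the remainder in (7).

Also, take $J=p=2$ and $\ell=\sqrt{DN}$, and average (7) over a prior. This shows that the mixtures of i.i.d. models in $\mathcal P_N(D)$ have risk $O(\sqrt{DN})$. The logarithm in theorem 1 therefore needs noise of a more general kind.

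**Corollary 2.** *Let $D(P)$ be the largest variance of an action, let $\kappa=\overline D/\underline D>1$, and put*
$$r_N=\inf_\sigma\ \sup_{\underline D\le D(P)\le\overline D}\frac{L_N(\sigma,P)}{\sqrt{D(P)N}}.$$
*As $\kappa\to\infty$, both $\liminf_Nr_N$ and $\limsup_Nr_N$ are asymptotically equal to*
$$r_0=\frac{\sqrt{J-1}}{2\sqrt e}\,\kappa^{1/4}.$$

*Proof.* Apply (7) with $p=2$, $u=D(P)$ and $b=r_0\sqrt{\underline DN}$. Then $\max(b,A)\le r_0\sqrt{D(P)N}$, so
$$\limsup_Nr_N\le(1+\varepsilon)r_0+C_1\sqrt J.$$

Conversely, suppose that a ratio $r$ is guaranteed for arbitrarily large $N$. Add artificial Gaussian noise of variance $\underline D$ to the incomes of the actions $j\ge2$. This produces a strategy with regret at most $b=r\sqrt{\underline DN}$ on constant incomes, and at most $r\sqrt{\overline DN}$ on $\mathcal H(2,\overline D-\underline D)$. Applying (8) and letting $\varepsilon\to0$ gives
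$$r^2\ge\frac{(J-1)(\sqrt\kappa-1)}{4e}.\qquad\square$$

## 3. Known Variance. Comparison with the Gaussian Bandit

We return to the one-armed problem, with i.i.d. incomes, $|m|\le C$ and a known variance $D$. Let $R_N^G$ be the minimax risk over Gaussian distributions, and let $R_N^*$ be the minimax risk over all distributions.

**Theorem 3.** *The Gaussian distribution is not asymptotically least favourable:*
$$\limsup_{N\to\infty}\frac{R_N^G}{\sqrt{DN}}\le0.385<0.405<\liminf_{N\to\infty}\frac{R_N^*}{\sqrt{DN}}.$$

*Proof.* By scaling, let $D=1$. In the Gaussian case we use a threshold rule, as in Vogel [16]. Stop when the total income $X_n$ is at most $-l\sqrt N$, where $l=0.385$.

For $m<0$, Wald's identity gives, uniformly in $m$,
$$|m|\mathbf E\tau=-\mathbf EX_\tau\le l\sqrt N+\mathbf E\max_{n\le N}|\xi_n|=(l+o(1))\sqrt N.$$
For $m>0$, define $w>0$ by $m\sqrt N=w/2-1/w$. Then $\exp(-wX_n/\sqrt N-n/N)$ is a martingale. Using $1-t\le e^{-t}$ and $1/w\ge1/2-w/16$, we obtain
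$$\frac{m\mathbf E(N-\tau)}{\sqrt N}\le\Big(\frac w2-\frac1w\Big)e^{-lw}\le\frac9{16}\Big(w-\frac89\Big)e^{-lw}\le\frac{9e^{-8l/9}}{16el}<0.382.$$

For the lower bound put
$$\lambda=4\ln2,\qquad q=\frac\lambda N,\qquad r=\frac{\sqrt\lambda}{\lambda+4/3}=0.4055\ldots$$
The numbers $\mu_+=8r/3$ and $\mu_-=2\lambda r$ sum to $2\sqrt\lambda$, so $\mu_\pm=\sqrt\lambda\pm d$ for some $d$. Consider the two distributions
$$\xi^\pm=\frac d{\sqrt N}\pm\frac B{\sqrt{q(1-q)}},$$
where $B$ is Bernoulli with parameter $q$. They have unit variance and means $\pm(\mu_\pm+o(1))/\sqrt N$.

Let $NT$ be the stopping time of a strategy on the constant sequence $d/\sqrt N$, and put $\chi=e^{-\lambda T}$. Both distributions produce this sequence until the first time that $B=1$. Hence, up to a term $o(1)$ uniform over strategies, the two regrets divided by $\sqrt N$ are at least
$$\mu_+\mathbf E\big(\chi(1+\lambda^{-1}\ln\chi)\big)\qquad\text{and}\qquad\mu_-\frac{1-\mathbf E\chi}\lambda.$$
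If $\mathbf E\chi\le1/2$, the second is at least $r$. The function $x(1+\lambda^{-1}\ln x)$ is convex, increases on $[1/2,1]$, and equals $3/8$ at $x=1/2$. So if $\mathbf E\chi>1/2$, the first is at least $r$ by Jensen's inequality. □

## Conclusion

Under second-moment assumptions alone, the largest Bayesian risks of the one-armed and two-armed problems have order $\sqrt{N\ln N}$, with the constants given in section 1. For i.i.d. incomes, an unknown variance multiplies the risk by a factor of order $(\overline D/\underline D)^{1/4}$, and corollary 2 gives the sharp constant. For i.i.d. incomes with known variance, the minimax constant exceeds the Gaussian one. Its exact value is not determined here.
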